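# Sparse Estimation of Correlation Matrices from Gaussian Samples with Arbitrary Separable Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for sparse correlation estimators usually require the samples to be independent, or dependent in a structured way. We study a single $n\times p$ Gaussian data matrix with separable covariance, where the covariance between samples is an arbitrary unknown positive definite matrix. The correlation matrix of the variables has at most $k\le p^{1-\delta}$ nonzero entries per row and at most $s\le p(k-1)$ nonzero off-diagonal entries. The minimax squared Frobenius error is shown to be of order $s\min\{1,\log p/N\}$, provided that $k^2N\log p\le p^2$. Here $N=\min\{n,p\}$ if the eigenvalues of the correlation matrix are bounded away from zero, and $N=\min\{n,p,p^2/s\}$ if singular matrices are allowed. An eigenvalue floor, which does not affect the rate for independent samples, can therefore improve it by a power of $p$. Sharp entrywise rates, and sharp spectral rates for row-sparse classes, hold under the same conditions. The upper bounds are attained in polynomial time and allow the largest eigenvalue to diverge.

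*Keywords:* Correlation matrix; Effective sample size; Matrix normal distribution; Minimax rate; Positive definiteness; Sparsity.

## 1. Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be observations whose correlation matrix $R$ has $s$ nonzero off-diagonal entries. For independent observations, the estimation of sparse covariance and correlation matrices is well understood. Bickel and Levina (2008) analyzed thresholding, Cai and Zhou (2012) found minimax rates, and Xue et al. (2012) combined sparsity with positive definiteness. Cui et al. (2016) made the last approach scale invariant. Their SEC estimator is

$$\hat R=\arg\min_Q\ \tfrac12\|Q-R_n\|_F^2+\rho|Q|_1\quad\text{subject to } Q\succeq\varepsilon I,\ Q_{jj}=1,\tag{1}$$

where $R_n$ is the sample correlation matrix. Its squared Frobenius error is $O_p(s\log p/n)$.

Independence is often doubtful in the applications that motivate these methods. Cui et al. illustrate (1) on the cardiovascular microarrays of Efron (2009), whose permutation tests reject the hypothesis that those same arrays are independent and identically distributed. The standard model for such data is matrix normal, with an $n\times n$ covariance matrix $A$ between samples. The accuracy of $R_n$ is then governed by $(\operatorname{tr}A)^2/\|A\|_F^2$ in place of $n$ (Zhou (2014); Chen and Liu (2018)). This number can be arbitrarily close to one.

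Several remedies are available. Teng and Huang (2009) and Allen and Tibshirani (2012) proposed to estimate $A$ and decorrelate the samples. Zhou (2014) obtained rates from one data matrix when both covariance factors have sparse inverses and eigenvalues bounded away from zero and infinity. Hornstein et al. (2019) added an unknown mean. Chen and Liu (2018) recovered the independent-sample accuracy with a sandwich estimator, again under eigenvalue and sparsity conditions on the dependence. Chen et al. (2013) and Shu and Nan (2019) treated time series with decaying dependence. These guarantees all restrict the dependence between samples, which is hard to examine when the variables are themselves correlated (Efron (2009)).

We ask what can be achieved when nothing is assumed about $A$ beyond $A\succ0$. The answer depends on the number of principal components needed to explain most of the variance of $R$. Over sparse matrices for which this number is at least $r$, the minimax rates are those of $N=\min\{n,r\}$ independent observations. This holds for Gaussian data with row sparsity $k\le p^{1-\delta}$ and $k^2N\log p\le p^2$, over the range of $r$ given in Theorem 3. Two cases stand out.

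* If $R\succeq\varepsilon I$ for a fixed $\varepsilon>0$, as (1) presumes, then $N\asymp\min\{n,p\}$. For $p\ge n$, arbitrary dependence costs only a constant factor, and the rate of Cui et al. survives.
* If singular $R$ are allowed, then $N\asymp\min\{n,p,p^2/s\}$. Further samples do not improve the rate of any estimator.

Both rates are attained by (1), with $\varepsilon=0$ in the second case, once $R_n$ is replaced by a new input matrix. The difficulty is that whitening the samples with the data also flattens the large eigenvalues of $R$. In the first case these can far exceed $p/n$, so the resulting bias is as large as the signal. We remove it with an iteration that converges geometrically from zero.

Section 2 sets up the model and Section 3 describes the algorithm. Section 4 contains the upper and lower bounds, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

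## 2. Sparse Correlation under Unknown Dependence

Let $X$ have rows $x_1^T,\dots,x_n^T$. We assume that

$$X=LYD,\tag{2}$$

where the rows $\xi_1^T,\dots,\xi_n^T$ of $Y$ are independent $N(0,R)$ vectors. The matrix $D=\operatorname{diag}(d_1,\dots,d_p)\succ0$ is fixed, and $L$ is invertible and lower triangular. Both are unknown.

A deterministic $L$ gives the matrix normal model with $A=LL^T$, and every $A\succ0$ arises in this way. In that model a common unknown mean can be removed by taking $n-1$ contrasts. Our upper bounds also allow $L$ to depend on $Y$ in any manner. They therefore cover every recursion $x_t=\sum_{l<t}\beta_{tl}x_l+\sigma_tD\xi_t$ with random scalars $\beta_{tl}$ and $\sigma_t\ne0$, including unit roots and heavy-tailed common volatility.

Fix $\delta\in(0,1)$ and $\kappa\in(0,1/4]$. The positive constants $c,C,c_i,C_i$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\delta$ and $\kappa$. We assume that $p$ exceeds such a constant. We write $|\cdot|_\infty$ for the largest absolute entry, $|\cdot|_1$ for the sum of the absolute entries, and $\|\cdot\|$ for the Euclidean or spectral norm. The $j$th column of $R$ is $R_j$.

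Let $s(R)$ be the number of nonzero off-diagonal entries of $R$. Let $k(R)$ be the largest number of nonzero entries in a row, counting the diagonal. If $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $R$, define

$$\nu(R)=\min\{\nu:\ \lambda_1+\dots+\lambda_\nu\ge(1-\kappa)p\}.$$

The Cauchy–Schwarz inequality and the bound $\sum_{a>\nu(R)}\lambda_a\le\kappa p$ give, respectively,

$$\nu(R)\ge\frac{p^2}{2\|R\|_F^2}\ge\frac{p^2}{2(p+s(R))},\qquad\quad \nu(R)\ge\frac p2\ \text{ if } R\succeq2\kappa I.\tag{3}$$

The ratio $p^2/\|R\|_F^2$ is the effective number of variables of Efron (2009). The quantity $\nu(R)$ can be much larger, as Example 2 shows.

The span of the first $m$ rows of $X$ does not depend on $L$. Our estimator uses the data only through two such spans, so its value is the same for every $L$.

## 3. The Algorithm

### 3.1. Scales and the residual projection

Sample variances are unreliable under (2). We calibrate the scales with an approximate version of the estimator of Tyler (1987). Let $m_0=\lceil64\log p\rceil$, and let $x_1^0,\dots,x_p^0\in\mathbb R^{m_0}$ be the columns of the reduced row echelon form of the first $m_0$ rows of $X$. By any fixed rule, find an invertible $B$ such that

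$$\frac12I\preceq\frac{m_0}{p}\sum_{j=1}^p\frac{Bx_j^0(Bx_j^0)^T}{\|Bx_j^0\|^2}\preceq2I.\tag{4}$$

The middle matrix can be made equal to $I$ whenever every subspace of dimension $0<l<m_0$ contains fewer than $pl/m_0$ of the points (Kent and Tyler (1988)). A solution of (4) can then be found in polynomial time (Hardt and Moitra (2013); Diakonikolas et al. (2023)). Put $\hat d_j=\|Bx_j^0\|$ and $\hat D=\operatorname{diag}(\hat d_j)$.

Choose $m$ with $m_0\le m\le n$. Let $P$ be the orthogonal projection onto the span of the first $m$ rows of $X\hat D^{-1}$, and let $S=I-P$. Although $S$ is singular, it has an approximate inverse that displays $R$.

**Proposition 1.** *There are constants $c_0,C_0,C_1$ with the following property. Suppose that $\|R\|\le p^{1-\delta}$ and $C_0\log p\le m\le\min\{n,c_0\nu(R)\}$. With probability at least $1-p^{-\delta/7}$, there exist $u\asymp m/p$ and $G=\operatorname{diag}(g_j)$ with $c\le g_j\le C$ such that $\Omega=I+uGRG$ satisfies*

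$$|S\Omega-I|_\infty\le\eta,\qquad|\Omega S\Omega-\Omega|_\infty\le\eta,\tag{5}$$

*where $\eta=C_1\sqrt{m\log p}/p$.*

Approximating a random projection by a resolvent is a familiar idea; see Dereziński et al. (2020) for its expectation and Knowles and Yin (2017) for related local laws. The important feature here is the second inequality. Multiplication by $\Omega$ does not enlarge the error, even though the norm of $\Omega$ may be a power of $p$.

### 3.2. An iterated correction

We recover $\Omega-I$ from $S$ as follows.

> **The Iterated Correction Algorithm.** Set $\Theta^0=0$ and $\tau_t=2\eta+2^{-t}$. For $t=0,1,\dots$:
>
> **Step 1.** Soft-threshold all entries of $\Theta^t$ at level $\tau_t$, and call the result $T$.
>
> **Step 2.** For each $j$, let $\omega_j$ minimize $|\omega-e_j-Te_j|_1$ subject to $|S\omega-e_j|_\infty\le\eta$. Put $\hat\Omega=(\omega_1,\dots,\omega_p)$.
>
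> **Step 3.** Set $\Theta^{t+1}=\hat\Omega+\hat\Omega^T-\hat\Omega^TS\hat\Omega-I$.

Step 2 is a recentered form of the CLIME linear program of Cai et al. (2011). Step 3 is the bias correction of Janková and van de Geer (2017). Iterating them removes any need for an accurate initial estimate.

**Theorem 1.** *Let $S$ and $\Omega=I+\Theta$ be symmetric matrices satisfying (5) for some $\eta>0$, with $|\Theta|_\infty\le1$. Put $K=\max_j\sum_i\min\{1,|\Theta_{ij}|/\eta\}$. If $K\eta\le1/16$, then*

$$|\Theta^t-\Theta|_\infty\le2\eta+2^{-t}\qquad\text{for all } t\ge0.$$

### 3.3. Calibration to a sparse correlation matrix

We take $\eta$ from Proposition 1 and stop at $t=\lceil\log_2p\rceil$, after $O(p\log p)$ linear programs. Define

$$\tilde R_{ij}=\Theta^t_{ij}\big/\sqrt{\Theta^t_{ii}\Theta^t_{jj}}.$$

If a step is infeasible or a diagonal entry is not positive, set $\tilde R=I$.

From now on, $\hat R$ denotes the solution of (1) with $\tilde R$ in place of $R_n$. It can be computed by the dual algorithm of Cui et al. (2016). We also use $\bar R$, obtained by soft-thresholding the off-diagonal entries of $\tilde R$ at level $\rho$. Unlike $\hat R$, it need not be positive semidefinite.

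## 4. Statistical Properties

The first result allows approximate sparsity, measured as in Ren et al. (2015) by

$$k_\varphi(R)=\max_j\sum_i\min\{1,|R_{ij}|/\varphi\}\le k(R).$$

**Theorem 2.** *There are constants $c_2,C_2$ with the following property. Assume (2), put $\varphi=\sqrt{\log p/m}$, and suppose that*

$$\|R\|\le p^{1-\delta},\qquad C_2\log p\le m\le\min\{n,c_2\nu(R)\},\qquad k_\varphi(R)\sqrt{m\log p}\le c_2p.$$

*Then, with probability at least $1-p^{-\delta/7}$ and simultaneously for all $L$,*

$$|\tilde R-R|_\infty\le C\sqrt{\frac{\log p}{m}}.$$

To state the minimax result, consider the class of correlation matrices

$$\mathcal U(s,k,r)=\{R:\ s(R)\le s,\ k(R)\le k,\ \nu(R)\ge r\},$$

where

$$2\le k\le p^{1-\delta},\qquad2\le s\le p(k-1),\qquad\frac{p^2}{2(p+s)}\le r\le\frac p2.\tag{6}$$

By (3), the constraint on $\nu(R)$ is void at the smallest value of $r$. Set

$$N=\min\{n,r\},\qquad\psi=\min\Big\{1,\sqrt{\frac{\log p}{N}}\Big\}.$$

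**Theorem 3.** *Assume (6).*

*a. (Upper bounds) Suppose that $k^2N\log p\le p^2$. Take $m=\lfloor c_3N\rfloor$ and $\rho=C_3\psi$ for suitable constants $c_3,C_3$, and use $\tilde R=I$ if $m<C_2\log p$. Let $R\in\mathcal U(s,k,r)$, and let $0\le\varepsilon\le\lambda_p$ in (1). With probability at least $1-p^{-\delta/7}$ and simultaneously for all $L$,*

$$|\tilde R-R|_\infty\le\rho,\qquad\|\hat R-R\|_F\le4\sqrt s\,\rho,\qquad\|\bar R-R\|\le2k\rho.$$

*On this event, $\bar R$ has the same support as $R$ if all nonzero $|R_{ij}|$ exceed $2\rho$.*

*b. (Lower bounds) Take any estimator $\check R$ and any one of the inequalities*

$$|\check R-R|_\infty\ge c\psi,\qquad\|\check R-R\|_F\ge c\sqrt s\,\psi,\qquad\|\check R-R\|\ge c(1+s/p)\psi.$$

*There exist $R\in\mathcal U(s,k,r)$ and a deterministic $A\succ0$ with unit diagonal such that, with $D=I$, the inequality holds with probability at least $1/2$. If $r=p/2$, one can take $R\succeq I/2$.*

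The entrywise and Frobenius bounds match. The spectral bounds match when $s=p(k-1)$, that is, when only the row sparsity is restricted. The lower bounds hold even though every observation has the exact marginal distribution $N(0,R)$.

Since $N\le p$, the condition $k^2N\log p\le p^2$ holds whenever $k\sqrt{\log p/N}\le1$. For row-sparse classes it thus covers the whole range in which spectral consistency is possible.

**Corollary 1.** *Let $s$ and $k$ satisfy (6). In each case below, if $k^2N\log p\le p^2$, the minimax rate in probability for the squared Frobenius error, with $A\succ0$ unknown, is $s\min\{1,\log p/N\}$.*

*i) Over all correlation matrices with $s(R)\le s$ and $k(R)\le k$, we have $N=\min\{n,p,p^2/s\}$.*

*ii) Over those that also satisfy $R\succeq\varepsilon I$ for a fixed $\varepsilon\in(0,1/2]$, we have $N=\min\{n,p\}$. The constants then depend on $\varepsilon$.*

*Suppose further that $n\ge p$ and $s=p(k-1)$. Then uniformly consistent estimation in the spectral norm is possible over the first class if and only if $k^3\log p=o(p)$, and over the second if and only if $k^2\log p=o(p)$.*

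When $s=p(k-1)$, case i) has $N\asymp\min\{n,p/k\}$, and $k^2N\log p\le p^2$ holds automatically.

For independent samples, both classes have the rate $s\min\{1,\log p/n\}$. The upper bound is that of Cui et al. (2016), and the lower bound follows from our construction with $A=I$. The statistical value of the eigenvalue floor therefore appears only under dependence.

## 5. Examples

**Example 1.** The banded, block and AR(1) models used by Cui et al. (2016) have bounded absolute row sums, so $\nu(R)\asymp p$ by (3). They also have $k_\varphi(R)=O(\log p)$. Theorem 2 gives the entrywise rate $\sqrt{\log p/\min\{n,p\}}$ for all three, whatever $L$ may be.

**Example 2.** Let $R$ consist of $p/k$ independent blocks of size $k$, with correlation $1/2$ inside each block. Both $p/\|R\|$ and $p^2/\|R\|_F^2$ are of order $p/k$, whereas $\nu(R)\ge p/2$.

Plain whitening would estimate $R_{ij}$ by $P_{ij}/\sqrt{P_{ii}P_{jj}}$. Because $P^2=P$, the rows of this estimate have squared norm at most $1/\min_iP_{ii}$. This is $O(p/m)$ when the diagonal entries of $P$ are comparable. The rows of $R$ have squared norm of order $k$, so such an estimate loses almost all of the signal once $m\gg p/k$.

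For instance, take $n=p$ and $k\asymp p^{2/5}$. Theorem 2 gives an entrywise error of order $p^{-1/2}\sqrt{\log p}$. Over all matrices with the same row sparsity, the best possible rate is $p^{-3/10}\sqrt{\log p}$.

## 6. Conclusion

For Gaussian data with separable covariance, a sparse correlation matrix can be estimated at the minimax rate without any model for the dependence between samples. Under the conditions of Theorem 3, the effective sample size is the smaller of $n$ and the number of principal components that carry most of the variance.

The results have limits. Unlike the independent-sample theorem of Cui et al. (2016), ours require Gaussian innovations and a bound on the row sparsity. We do not know whether $k^2N\log p\le p^2$ is necessary. The lower bound in Corollary 1(i) uses singular matrices, and the rate over positive definite matrices with no quantitative floor remains open. Finally, the constants are not tuned for practice, and uniformity over ill-conditioned $L$ presumes exactly observed data.

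## Appendix

**Lemma 1.** *Let $\|R\|\le p^{1-\delta}$. With probability at least $1-\frac12p^{-\delta/7}$, (4) is solvable and there is $\beta>0$ such that $g_j=\beta d_j/\hat d_j\in[c,C]$ for all $j$. This event and the $g_j$ depend only on the first $m_0$ rows of $Y$.*

*Proof.* Let $y_j^0\in\mathbb R^{m_0}$ be the columns of these rows, and let $z\sim N(0,I_{m_0})$. For $J\subset\{1,\dots,p\}$ put

$$\Delta_J=\sup_M\Big|\frac1{|J|}\#\{j\in J:\ (y_j^0)^TMy_j^0>0\}-\Pr(z^TMz>0)\Big|,$$

where $M$ ranges over symmetric matrices. Write $\Delta$ for its value on the full index set.

These quadratic sets have VC dimension at most $m_0^2$. For independent columns, the expectation of $\Delta_J$ would therefore be at most $Cm_0|J|^{-1/2}$. By Pinsker's inequality, the columns in $J$ are within total variation distance $C\sqrt{m_0}\|R_{JJ}-I\|_F$ of independent ones.

Choose $J$ uniformly among the sets of size $\ell=\lceil p^{\delta/3}\rceil$. Then $\Delta\le E_J\Delta_J$ and

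$$E_J\|R_{JJ}-I\|_F^2\le\ell^2\|R\|_F^2/p^2\le\ell^2p^{-\delta}.$$

Hence $E\Delta\le Cm_0p^{-\delta/6}$. By Markov's inequality and chi-squared tail bounds, with the stated probability we have $\Delta\le1/(6m_0)$ and $m_0/2\le\|y_j^0\|^2\le2m_0$ for all $j$. We work on this event.

Since $\operatorname{rank}R\ge p^\delta\ge m_0$, almost surely $x_j^0=d_jFy_j^0$ for an invertible $F$ determined by the first $m_0$ rows of $Y$. Taking $M$ of rank one shows that a hyperplane contains at most $p/(6m_0)$ of the points. So (4) is solvable.

Let $\beta=\|BF\|_F$, and let $h_1,\dots,h_{m_0}$ be the squared singular values of $BF/\beta$. They sum to one. Put $f_a(z)=h_az_a^2/\sum_bh_bz_b^2$. In the basis of right singular vectors, (4) implies that the average of $f_a(y_j^0)$ lies in $[1/(2m_0),2/m_0]$. The function $f_a$ takes values in $[0,1]$ and has quadratic superlevel sets. Thus

$$1/(3m_0)\le Ef_a(z)\le3/m_0.$$

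With probability at least $1/3$, both $z_a^2\ge1/4$ and $\sum_bh_bz_b^2\le4$. So $Ef_a\ge h_a/48$, and $h_a\le144/m_0$ for all $a$. It follows that at least $m_0/288$ of the $h_b$ are at least $1/(2m_0)$. Keep only those terms, other than $b=a$, in the denominator of $f_a$. The formula $E(1/\chi_l^2)=1/(l-2)$ then gives $Ef_a\le Ch_a$.

Therefore $h_a\asymp1/m_0$ for every $a$, and $g_j=\beta/\|BFy_j^0\|\asymp1$. □

In Lemma 2 and the proof of Proposition 1, $Y$ denotes the first $m$ rows only, and $y_j\in\mathbb R^m$ is its $j$th column. Let $\Pi_j$ be the orthogonal projection onto $R_j^\perp$.

**Lemma 2.** *If $C_0\log p\le m\le c_0\nu(R)$, then with probability at least $1-1/p$,*

$$\|\Pi_jY^Th\|^2\ge\kappa p\|h\|^2/4\qquad\text{for all } j \text{ and all } h\in\mathbb R^m.$$

*Proof.* Write $\nu=\nu(R)$. By interlacing, the $a$th eigenvalue of $\Pi_jR\Pi_j$ is at least $\lambda_{a+1}$. Hence $Y\Pi_jY^T\succeq H=\sum_{a>\nu}\lambda_az_az_a^T$ for independent $z_a\sim N(0,I_m)$.

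We have $\lambda_a\le p/\nu$ for $a\ge\nu$. The minimality of $\nu$ gives $\sum_{a>\nu}\lambda_a\ge\kappa p-p/\nu\ge\kappa p/2$. Bernstein's inequality on a $1/4$-net of the sphere shows that

$$\|H-EH\|\le Cp\big(\sqrt{m/\nu}+m/\nu\big)$$

with probability at least $1-2e^{-m}$. The right side is at most $\kappa p/4$ for small $c_0$. A union bound over $j$ finishes the proof. □

**Proof of Proposition 1.** Take $G$ from Lemma 1, with $G=I$ outside its event. We work on the events of Lemmas 1 and 2, and assume that $\|y_j\|^2\le2m$ for all $j$. We use $O(p^2)$ further Gaussian and chi-squared tail bounds, each failing with probability $O(p^{-4})$. Put

$$\Sigma=GRG,\qquad V=YG,\qquad W=(VV^T)^{-1},\qquad u=\operatorname{tr}W,$$

so that $P=V^TWV$. Also put $\varphi=\sqrt{\log p/m}$ and $\mu=m\varphi/p$. A large $C_0$ makes $\varphi$ as small as needed.

Lemma 2 gives $\|W\|\le C/p$. Together with $u\ge m^2/\operatorname{tr}(VV^T)$, this yields

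$$u\asymp m/p,\qquad\|Pe_i\|^2\le Cm/p,\qquad|P|_\infty\le Cm/p.\tag{7}$$

*Step 1: an exact identity.* Fix $j$, and regress all variables on the $j$th:

$$Y'=Y-y_jR_j^T,\qquad R'=R-R_jR_j^T,\qquad V'=Y'G,\qquad w=GR_j.$$

The rows of $Y'$ are independent $N(0,R')$ vectors, $Y'$ is independent of $y_j$, and $V=V'+y_jw^T$. Since $\Pi_jY'^T=\Pi_jY^T$, Lemma 2 shows that $W_j=(V'V'^T)^{-1}$ has norm at most $C/p$. Define

$$b_j=V'^TW_jy_j,\qquad t_j=y_j^TW_jy_j,\qquad\gamma_j=w^Tb_j.$$

We have $Vb_j=(1+\gamma_j)y_j$ and $Ve_j=g_jy_j$, so $g_jPb_j=(1+\gamma_j)Pe_j$. Also $b_j+t_jw=V^TW_jy_j$ is annihilated by $S$. Since $\Sigma e_j=g_jw$, these two facts give

$$t_jS\Sigma e_j=(1+\gamma_j)Pe_j-g_jb_j.\tag{8}$$

*Step 2: conditional concentration.* Let $\mathcal F_j$ be generated by $Y'$ and the first $m_0$ rows of $Y$. The matrices $G,V',W_j$ are $\mathcal F_j$-measurable. The last $m-m_0$ coordinates of $y_j$ are standard normal and independent of $\mathcal F_j$. The first $m_0$ coordinates have norm $O(\sqrt{\log p})$.

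Use a Gaussian tail bound for the last coordinates and the Cauchy–Schwarz inequality for the first. For each $\mathcal F_j$-measurable $x$, with probability $1-O(p^{-4})$,

$$|x^Tb_j|=|(W_jV'x)^Ty_j|\le C\|W_jV'x\|\sqrt{\log p}.\tag{9}$$

The same split and Bernstein's inequality give $|t_j-\operatorname{tr}W_j|\le C\|W_j\|\sqrt{m\log p}\le C\mu$. The matrix $VV^T-V'V'^T$ has rank at most two, and hence so does $W-W_j$. Thus $|u-\operatorname{tr}W_j|\le C/p$, and

$$\alpha_j:=u/t_j=1+O(\varphi).\tag{10}$$

*Step 3: three applications of (9).* First take $x=e_i$. Since $\|V'e_i\|\le C\sqrt m$, we get

$$|b_j|_\infty\le C\mu.\tag{11}$$

Next take $x=w$. Put $h=W_jV'w$ and $\zeta=w-V'^Th=G(R_j-Y'^Th)$. Applying $\Pi_j$ to $G^{-1}\zeta$ and using Lemma 2 gives $\|\zeta\|\ge c\sqrt p\,\|h\|$. Hence

$$|\gamma_j|\le C\|\zeta\|\sqrt{\log p/p}.$$

The vector $\zeta$ is the orthogonal projection of $w$ onto the kernel of $V'$. This has two consequences. First, $\|\zeta\|^2\le\|w\|^2\le C\|R\|$, so $|\gamma_j|\le1$. Second, $V\zeta=\|\zeta\|^2y_j$, so $\|\zeta\|^2Pe_j=g_jP\zeta$ and $\|\zeta\|\,\|Pe_j\|\le g_j$. By (7) and $|P_{ij}|\le\|Pe_i\|\,\|Pe_j\|$,

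$$|\gamma_j|\le1,\qquad|\gamma_jP_{ij}|\le C\mu.\tag{12}$$

Finally take $x=GR_i'$. If $R_{ii}'=0$, then $x=0$. Otherwise let $z=Y'e_i/\sqrt{R_{ii}'}\sim N(0,I_m)$ and write

$$Y'=zR_i'^T/\sqrt{R_{ii}'}+Y''.$$

Here $Y''$ is independent of $z$ and has independent, identically distributed Gaussian rows with covariance at most $R$. Put $h_0=\sqrt{R_{ii}'}\,z/\|z\|^2$, so that $Y'^Th_0=R_i'+Y''^Th_0$. Chi-squared and Gaussian concentration give

$$\|h_0\|\le\sqrt{2/m},\qquad\|Y''^Th_0\|\le\big(\sqrt p+C\sqrt{\|R\|\log p}\big)\|h_0\|\le C\sqrt{p/m}.$$

Since $\|W_jV'\|=\|W_j\|^{1/2}$, the vector $W_jV'x=h_0-W_jV'GY''^Th_0$ has norm $O(m^{-1/2})$. Thus $x^Tb_j=O(\varphi)$. As $\Sigma e_i=g_i(R_{ij}w+x)$, we conclude that

$$g_j\,e_i^T\Sigma b_j=\gamma_j\Sigma_{ij}+O(\varphi).\tag{13}$$

*Step 4: conclusion.* Let $Z=S\Omega-I=uS\Sigma-P$. By (8),

$$Ze_j=(\alpha_j-1)Pe_j+\alpha_j(\gamma_jPe_j-g_jb_j).\tag{14}$$

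Equations (7) and (10)–(12), applied for every $j$, give $|Z|_\infty\le C\mu$. This is the first inequality in (5).

Since $\Sigma P=\Sigma-(Z^T+P)/u$, it follows that

$$(\Sigma P)_{ij}=\Sigma_{ij}-P_{ij}/u+O(\varphi)=O(1).$$

By (12), $\gamma_j(\Sigma P)_{ij}=\gamma_j\Sigma_{ij}+O(\varphi)$. Multiply (14) by $e_i^T\Sigma$ and use (10) and (13). The two terms $\gamma_j\Sigma_{ij}$ cancel, leaving $(\Sigma Z)_{ij}=O(\varphi)$. Therefore $\Omega S\Omega-\Omega=Z+u\Sigma Z$ has entries $O(\mu)$, which is the second inequality. □

**Proof of Theorem 1.** The claim holds at $t=0$. Suppose that $|\Theta^t-\Theta|_\infty\le\tau_t$. Soft thresholding gives $|T_{ij}-\Theta_{ij}|\le\min\{2\tau_t,|\Theta_{ij}|\}$. Since $2\tau_t\ge\eta$, every column of $T-\Theta$ has $\ell_1$ norm at most $2K\tau_t$.

The vector $\Omega e_j$ is feasible in Step 2. So every column of $\Delta=\hat\Omega-\Omega$ has $\ell_1$ norm at most $4K\tau_t$. Expanding Step 3 gives

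$$\Theta^{t+1}-\Theta=(\Omega-\Omega S\Omega)-(S\Omega-I)^T\Delta-\Delta^T(S\hat\Omega-I).$$

Hence $|\Theta^{t+1}-\Theta|_\infty\le\eta+8K\eta\tau_t\le\eta+\tau_t/2=\tau_{t+1}$. □

**Proof of Theorem 2.** Work on the event of Proposition 1 and let $\Theta=uGRG$. Then $|\Theta_{ij}|\le C(m/p)|R_{ij}|$ and $\eta=C_1m\varphi/p$. We may take $C_1$ large enough that $|\Theta_{ij}|/\eta\le|R_{ij}|/\varphi$, which gives $K\le k_\varphi(R)$. For small $c_2$ we have $K\eta\le1/16$ and $|\Theta|_\infty\le1$.

Since $1/p\le\eta$, Theorem 1 bounds the error of the last iterate by $3\eta$. Now $\Theta_{jj}\asymp m/p$ and $R_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. For large $C_2$, the estimated diagonal is therefore positive, and normalization gives $|\tilde R-R|_\infty\le C\varphi$. Neither $\tilde R$ nor the event depends on $L$. □

**Proof of Theorem 3(a).** We have $\|R\|\le k$ and $k_\varphi(R)\le k$. For small $c_3$, Theorem 2 applies whenever $m\ge C_2\log p$. Otherwise $\psi\ge c$ and $|I-R|_\infty\le1$. In both cases $|\tilde R-R|_\infty\le\rho$ for large $C_3$.

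The Frobenius bound now follows as in Cui et al. (2016). Let $\Delta=\hat R-R$, which has zero diagonal, and let $A_0$ be the off-diagonal support of $R$. Since $R$ is feasible in (1),

$$\tfrac12\|\Delta\|_F^2\le\langle\Delta,\tilde R-R\rangle+\rho(|R|_1-|\hat R|_1)\le2\rho|\Delta_{A_0}|_1\le2\rho\sqrt s\,\|\Delta\|_F.$$

Finally, $|\bar R_{ij}-R_{ij}|\le\min\{2\rho,|R_{ij}|\}$. This gives the support statement, and summing over a row gives the spectral bound. □

The next lemma shows that dependence can hide all information beyond the rank of $R$.

**Lemma 3.** *Let $\mathcal R$ be a finite set of correlation matrices of rank at most $d$. Suppose that every rule for identifying $R\in\mathcal R$ from $\min\{n,d+1\}$ independent $N(0,R)$ observations has average error probability at least $2/3$. Then every rule based on $X$ errs with probability at least $1/2$ for some $R\in\mathcal R$ and some deterministic $A\succ0$ with unit diagonal, with $D=I$.*

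*Proof.* If $n\le d+1$, take $A=I$. Otherwise let $Y_1$ consist of the first $d+1$ rows of $Y$. Draw independent uniform unit vectors $o_t\in\mathbb R^{d+1}$, independently of $Y$, and put

$$x_t=\xi_t\quad(t\le d+1),\qquad x_t=\sqrt{1-\theta^2}\,Y_1^To_t+\theta\xi_t\quad(t>d+1).$$

Given the $o_t$ and $\theta\in(0,1)$, this is model (2) with a deterministic invertible $L$ whose rows have unit length.

Now condition on $Y$ instead. Almost surely $Y_1^T$ maps $\mathbb R^{d+1}$ onto the range of $R$, which has dimension at most $d$. So $Y_1^To_t$ has a density on that range, and the range contains $\xi_t$. Translations and dilations act continuously on $L^1$. The conditional law of $X$ therefore converges in total variation, as $\theta\to0$, to its law at $\theta=0$. By dominated convergence, so does the unconditional law, for each $R\in\mathcal R$.

At $\theta=0$, $X$ can be simulated from $Y_1$ without knowing $R$. Hence, for small $\theta>0$, every rule has error probability at least $1/2$ on average over $R$ and the $o_t$. Some fixed choice of them gives the claim. □

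**Proof of Theorem 3(b).** *Construction.* Put

$$b=\max\{1,\lfloor s/(2p)\rfloor\},\qquad q=\lfloor p/b\rfloor,\qquad q'=\lfloor q/2\rfloor,\qquad h=\min\{\lfloor s/2\rfloor,q'\}.$$

Then $(1+s/p)/5\le b\le k$. It follows that $p^\delta-1\le q\le10r$ and $hb^2\ge s/20$.

Split the variables into $q$ groups of size $b$ and at most one smaller group. Split each group into as few cells as possible of size at most $\lfloor p/(2r)\rfloor$. There are at most $4r+q+1\le15r$ cells.

Let $\pi$ be an injection from the first $h$ groups into a fixed set of $q'$ other groups of size $b$. Attach a standard normal factor to every group and every cell, all jointly Gaussian. For $t\le h$, the factors of groups $t$ and $\pi(t)$ have correlation $a\in(0,1/2]$. All other pairs of factors are independent. Let each variable be the sum of its group and cell factors, divided by $\sqrt2$. Call the resulting correlation matrix $R^\pi$. Its rank is at most the number of cells.

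*Membership in the class.* If $b=1$, then $k(R^\pi)=2$ and $s(R^\pi)=2h\le s$. If $b>1$, then $k(R^\pi)\le2b\le s/p\le k$ and $s(R^\pi)\le2bp\le s$.

Let $H_{ij}$ indicate that $i$ and $j$ lie in the same cell. Then $R^\pi\succeq H/2$, $\operatorname{tr}H=p$ and $\|H\|\le p/(2r)$. Comparing the eigenvalues beyond position $\nu(R^\pi)$ gives

$$\kappa p\ge\tfrac12\big(p-\nu(R^\pi)\|H\|\big).$$

Since $\kappa\le1/4$, this implies $\nu(R^\pi)\ge r$. Thus $R^\pi\in\mathcal U(s,k,r)$. If $r=p/2$, then $H=I$ and $R^\pi\succeq I/2$.

*Separation.* There are at least $(q'/e)^h$ injections. At most $2^h(q')^{h/2}$ of them agree with a given one in $h/2$ or more places. A greedy choice yields a family of $M$ injections, with $\log M\ge ch\log p$, any two of which differ in more than $h/2$ places.

Each such place contributes to $R^\pi-R^{\pi'}$ a $b\times b$ block with all entries $a/2$. So the matrices are separated by at least $a/2$ entrywise, $ab/2$ in spectral norm, and $ab\sqrt{h/8}$ in Frobenius norm.

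*Information.* The group factors have Kullback–Leibler divergence $-\frac h2\log(1-a^2)\le ha^2$ from independent ones. An observation from $N(0,R^\pi)$ is generated from them by a mechanism that does not depend on $\pi$. With at most $\min\{n,15r+1\}\le16N$ independent observations, Fano's inequality bounds the average error probability below by

$$1-\frac{16Nha^2+\log2}{\log M}.$$

This is at least $2/3$ when $a=c\psi$ with $c$ small. Apply Lemma 3 to the rule that selects the $R^\pi$ nearest to $\check R$ in the chosen norm. Whenever that rule errs, the estimation error is at least half the separation. □

**Proof of Corollary 1.** For i), take $\kappa=1/4$ and $r=p^2/(2(p+s))$. By (3), the class equals $\mathcal U(s,k,r)$, and we use $\varepsilon=0$ in (1).

For ii), take $\kappa=\varepsilon/2$ and $r=p/2$. By (3), the class is contained in $\mathcal U(s,k,r)$. It also contains the matrices used for the lower bound.

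In both cases $\min\{n,r\}$ lies between $N/4$ and the stated $N$, so Theorem 3 gives the rates.

If $n\ge p$ and $s=p(k-1)$, then $N\asymp p/k$ in i) and $N=p$ in ii). The spectral lower bound is of order $k\psi$, and it tends to zero exactly under the stated conditions. Those conditions imply $k^2N\log p\le p^2$ for large $p$, so the matching upper bound applies. □
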